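# The sample complexity of testing for three or more latent classes in a tall contingency table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a contingency table is known to depart from independence, the next question is how many hidden sources are needed to explain it. We determine how much data it takes to test an answer. Given independent draws from an $I\times J$ probability matrix, the task is to distinguish a mixture of $k$ product distributions from a matrix at $\ell_1$ distance at least $\varepsilon$ from all such mixtures. For every fixed $k\ge3$, every $k<J\le I^{0.99}$, and every $\varepsilon$ below a constant depending on $k$, the number of draws required is of order

$$\frac{I}{\varepsilon\log I}+\frac{I}{\varepsilon^2\log^3 I}.$$

Nothing is assumed about the margins or the classes. For fixed $\varepsilon$, one or two classes can be tested with $O(I^{2/3}J^{1/3})$ draws, so the problem becomes polynomially harder at exactly three. The lower bound holds even for tables of ordinary rank $k$, and it grows linearly in $k$ when $J\ge2k$. The upper bound is attained by a test that is valid at every sample size. It combines the minors of the table with a one-sided version of the OASIS objective. We do not claim that it is computationally efficient.

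---

Large, sparse tables of counts arise throughout genomics and text analysis. Baharav, Tse and Salzman (1) introduced OASIS to test such tables for independence with a finite-sample guarantee. In their main application the rows are short sequences, the columns are patients, and dependence reveals that several viral strains are present.

The scientific question does not end with a rejection, since one wants to know how many strains there are. For this purpose (1) proposes extracting column contrasts until one is no longer significant. However, each p-value in that procedure refers to the null of independence, rather than to the hypothesis that the structure found so far is sufficient. On their SARS-CoV-2 data it remains significant through 30 iterations.

If there are $k$ strains and each patient carries a mixture of them, then the table has nonnegative rank at most $k$. This is the classical latent class model (2, 3), known in text analysis as a topic model (4). Nonnegative rank agrees with ordinary rank up to two and can exceed it from three onward (5). The geometry of the three-class model is described in (6).

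For $k=1$ the testing problem is solved. Diakonikolas and Kane (7) showed that, for $I\ge J$, independence testing takes on the order of

$$\frac{I^{2/3}J^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{IJ}}{\varepsilon^2}$$

observations, which for a tall table can be far fewer than the number of rows. A similar bound holds for testing whether one distribution is a mixture of two others (8). For larger $k$, existing methods bound the number of classes by the ordinary rank in a fixed-size table (9), or recover it under anchor-word assumptions (10). The model can also be learned, from about $kI/\varepsilon^2$ observations up to logarithmic factors (11, 12). To our knowledge it was open whether the polynomial advantage of testing over learning persists for general $k$.

We show that it persists at two classes and disappears at three. For tall tables we find the exact logarithmic advantage that remains.

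For intuition, take four patients and three strains with abundance patterns

$$g_1=(1,0,1,0),\qquad g_2=(0,1,0,1),\qquad g_3=(0,1,1,0). \qquad [1]$$

A sequence with expected counts $(a,b,b,a)=a(g_1+g_2)+(b-a)g_3$ is explained by these strains exactly when $a\le b$. If $a>b$, a fourth strain is needed, although the table still has rank three. Testing the model therefore involves an inequality in every row, and rows that satisfy it with slack can conceal rows that violate it.

Our methods build on several earlier ideas. In Gaussian models, testing positivity is known to be almost as hard as estimation (13, 14). Polynomial approximation and moment matching come from functional estimation (15–18), and our priors adapt those of Wu and Yang (17). Reweighting by a pilot sample follows (7), and unbiased estimation of spectral polynomials appears in (19). What is new is a reduction from nonnegative rank to these problems, in both directions, that loses only constant factors and needs no conditioning assumption on the classes.

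Section 1 formulates the problem, Section 2 constructs the test, and Section 3 states the results. Proofs are in Section 6.

## 1. Problem Formulation

We observe $M$ independent cells drawn from an unknown $I\times J$ probability matrix $P$. Throughout, $I\ge J>k$. For matrices, $\|\cdot\|_1$ is the sum of the absolute entries and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 1 (Null Model).** *A matrix has nonnegative rank at most $k$ if it equals $WH$ for entrywise nonnegative $W\in\mathbb R^{I\times k}$ and $H\in\mathbb R^{k\times J}$. The $k$-class model $\mathcal M_k$ is the set of probability matrices with this property.*

**Definition 2 (Sample complexity).** *$P$ is $\varepsilon$-far from $\mathcal M_k$ if $\|P-Q\|_1\ge\varepsilon$ for all $Q\in\mathcal M_k$. We write $M_k(I,J,\varepsilon)$ for the least $M$ at which some test rejects with probability at most $0.05$ for every $P\in\mathcal M_k$, and with probability at least $0.95$ for every $\varepsilon$-far $P$.*

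The letters $C$ and $\kappa$ denote large and small positive absolute constants, and $C_k$ denotes a constant depending only on $k$. Their values may change between occurrences. Inequalities between vectors are entrywise, and

$$L=\log(eI/J).$$

Set $n=M/8$ and $\Lambda=nP$, with rows $\lambda_i$, row sums $r_i$ and column sums $r'_j$. We divide the observations into four batches with independent $\mathrm{Pois}(n)$ sizes. If the observations run out, the test accepts. This cannot increase the type I error, and it costs at most $1/(4n)$ in power.

We may thus work with four independent tables, each having independent $\mathrm{Pois}(\Lambda_{ij})$ entries. Let $N_i$ be the row totals of the first and $N'_j$ the column totals of the second. Call the other two $X$ and $Y$.

## 2. Test statistic

The test has two parts. The first checks the equations of the model and the second checks its inequalities.

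**A. Minors.** Put $d_1=\max(1,n/I)$, $d_2=\max(1,n/J)$ and $\gamma=\sqrt{d_1d_2}$. For any table $Z$, define

$$\bar Z_{ij}=Z_{ij}\sqrt{\frac{\gamma}{(N_i+d_1)(N'_j+d_2)}}.$$

Let $\hat\sigma_l$ be the coefficient of $z^l$ in $\det(\mathrm{Id}+z\bar Y^\top\bar X)$. The *minor test* rejects if

$$\hat\sigma_1>100k\gamma\qquad\text{or}\qquad \hat\sigma_{k+1}>A_k\sum_{l=0}^k|\hat\sigma_l|, \qquad [2]$$

where the constant $A_k$ is fixed in Section 6.C.

**B. One-sided contrasts.** Put $m=\lceil L/40\rceil$, $h=200m$ and $w_i=\sqrt{h(N_i+h)}$. With $T_m$ the Chebyshev polynomial of degree $m$, define

$$q_i(y)=\frac{3w_i}{m^2}\,T_m\!\left(1+\frac{y}{3w_i}\right)^2.$$

Fix column scores $\boldsymbol c\in[-1,1]^J$, and give each observation the score of its column. Let $U_{i,l}(\boldsymbol c)$ be the sum, over ordered $l$-tuples of distinct observations in row $i$ of $Y$, of the product of their scores. Replacing each $y^l$ in $q_i(y)$ by $U_{i,l}(\boldsymbol c)$ gives an unbiased estimate $\hat q_i(\boldsymbol c)$ of $q_i(\lambda_i\cdot\boldsymbol c)$.

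Let $\psi_i(\boldsymbol c)=0$ if $|X_i\cdot\boldsymbol c|>5w_i$. Otherwise let $\psi_i(\boldsymbol c)$ be $\hat q_i(\boldsymbol c)$ clipped to $[-e^{10m}w_i,\,e^{10m}w_i]$. Define

$$\Psi(\boldsymbol c)=\sum_i\Big[\psi_i(\boldsymbol c)+(X_i\cdot\boldsymbol c-w_i)_+\Big],\qquad S_k=\inf_{H\ge0}\ \sup_{\boldsymbol c\in[-1,1]^J:\ H\boldsymbol c\le0}\Psi(\boldsymbol c), \qquad [3]$$

where $H$ ranges over nonnegative $k\times J$ matrices. The *latent class test* rejects if the minor test rejects or if $S_k>C_0D$, where

$$D=\frac{\sqrt{I(n+IL)}}{L^{3/2}}$$

and $C_0$ is the absolute constant of Proposition 3.

**C. Comparison with OASIS.** The population quantity behind Eq. (3) is

$$V(H)=\max_{\substack{\boldsymbol f\in[0,1]^I,\ \boldsymbol c\in[-1,1]^J\\ H\boldsymbol c\le0}}\boldsymbol f^\top\Lambda\boldsymbol c\;=\max_{\substack{\boldsymbol c\in[-1,1]^J\\ H\boldsymbol c\le0}}\ \sum_i(\lambda_i\cdot\boldsymbol c)_+ .$$

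This is a bilinear objective of the kind optimized in (1). A large value exhibits a contrast of patients on which none of the proposed strains is positive, together with a set of sequences that is.

Unlike OASIS, we never choose the row scores $\boldsymbol f$. The polynomial $q_i$ lies above the positive part and stays close to zero on a long negative interval. It therefore accumulates violations that are too small to locate.

## 3. Analysis of the test

**A. Validity and power.** The first result is deterministic. It says that ordinary rank and one-sided contrasts together account for the distance to the model.

**Proposition 1.** *Let $\Delta=\inf\{\|\Lambda-Q\|_1:\operatorname{rank}Q\le k\}$, with the infimum over real matrices. For every nonnegative $k\times J$ matrix $H$,*

$$\inf_{W\ge0}\|\Lambda-WH\|_1\le C_k\big(\Delta+V(H)\big).$$

The next two results control the two terms.

**Proposition 2.** *If $\operatorname{rank}\Lambda\le k$, the minor test rejects with probability at most $0.03$. It rejects with probability at least $0.97$ if*

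$$\Delta\ge C_k\big(IJ(n+I)(n+J)\big)^{1/4}.$$

**Proposition 3.** *There is an absolute constant $C_0$ such that, for every $\Lambda$, with probability at least $0.99$ both of the following hold for all $\boldsymbol c\in[-1,1]^J$:*

*(a) if $\Lambda\boldsymbol c\le0$, then $\Psi(\boldsymbol c)\le C_0D$;*

*(b) $\sum_i(\lambda_i\cdot\boldsymbol c)_+\le2\Psi(\boldsymbol c)+C_0D$.*

**Theorem 1.** *Let $I\ge J>k\ge1$ and $0<\varepsilon\le1$. For every $M$ and every $P\in\mathcal M_k$, the latent class test rejects with probability at most $0.05$. It rejects every $\varepsilon$-far $P$ with probability at least $0.95$ once*

$$M\ge C_k\left(\frac{I}{\varepsilon L}+\frac{I}{\varepsilon^2L^3}\right).$$

In particular, the smallest $k$ that is not rejected (or $J$, if all are) is a finite-sample $95\%$ lower confidence bound for the number of classes. To obtain a p-value, run the test on $b$ disjoint batches. If $R$ of them reject, then $\mathbb P(\mathrm{Bin}(b,0.05)\ge R)$ is valid.

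**B. Lower bound.**

**Theorem 2.** *Let $I\ge J>k\ge3$ and $0<\varepsilon\le\kappa/k$, and put $B=\min(\lfloor k/3\rfloor,J-k)$. Then*

$$M_k(I,J,\varepsilon)\ge\kappa\,\frac{B^2(I-k)}{k}\left(\frac1{\varepsilon\log I}+\frac1{\varepsilon^2\log^3I}\right).$$

*This holds even if $P$ is promised to have rank $k$ and its row space is given.*

The factor $B^2(I-k)/k$ is always at least $I/(k^2+k)$. When $J\ge2k$ it is of order $kI$, so testing is within logarithmic factors of the cost of learning. The last sentence of the theorem shows that the difficulty does not lie in finding the right column contrasts.

If $J\le I^{1-\eta}$, then $L\ge\eta\log I$ and the two theorems match.

**Corollary 1.** *Fix $k\ge3$ and $\eta>0$. For $k<J\le I^{1-\eta}$ and $0<\varepsilon\le\kappa/k$,*

$$M_k(I,J,\varepsilon)\asymp\frac{I}{\varepsilon\log I}+\frac{I}{\varepsilon^2\log^3I},$$

*with constants depending only on $k$ and $\eta$.*

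**C. Two classes, and square tables.** The formula in Corollary 1 fails for $k=2$, and it fails for square tables.

**Proposition 4.** *(a) For $0<\varepsilon\le1$,*

$$M_2(I,J,\varepsilon)\le C\left(\frac{I^{2/3}J^{1/3}}{\varepsilon^{8/3}}+\frac{\sqrt{IJ}}{\varepsilon^4}\right).$$

*(b) If $J\ge Ck^2$ and $\varepsilon\le\kappa/k$, then $M_k(I,J,\varepsilon)\ge\kappa\sqrt{IJ}/(k\varepsilon)^2$. Hence, for fixed $k$, Theorem 1 is also sharp in this range when $J$ is proportional to $I$.*

## 4. Discussion

For fixed $J$ and small fixed $\varepsilon$, checking that two strains suffice takes $O(I^{2/3})$ observations, while checking that three suffice takes order $I/\log I$. By Proposition 2, ordinary rank can be checked with $O(I^{2/3})$ observations for every fixed $k$. The extra cost is therefore due entirely to nonnegativity. Counting significant axes, as in correspondence analysis, is a different and easier problem than counting sources.

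Several questions remain open.

- When $I/J$ tends to infinity more slowly than any power of $I$, our bounds can differ by a factor of at most order $\log^3I$.
- The constant $C_k$ in Theorem 1 grows much faster than the lower bound, and Proposition 4(a) is not claimed to be sharp in $\varepsilon$.
- The minor test is in closed form, but we know no way to compute $S_k$ in time polynomial in $J$.
- The numerical constants were chosen for the proofs and would need calibration before practical use.

## 5. Conclusion

The latent class model admits a goodness-of-fit test that is valid for every number of observations and every configuration of the classes. For tall tables and any fixed number of classes from three onward, this test has the optimal sample complexity up to constants. That complexity is nearly linear in the number of rows.

## 6. Proofs

### A. Standard tools

**(T1) Auerbach's lemma**, combined with Hahn–Banach (20). An $s$-dimensional subspace $\mathcal U\subset\mathbb R^J$ has a basis $v_1,\dots,v_s$ with $\|v_a\|_1=1$, for which there are $u_1,\dots,u_s\in[-1,1]^J$ satisfying $u_a\cdot v_b=\mathbb 1\{a=b\}$.

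Thus $\|z\|_1\le\sum_a|u_a\cdot z|$ on $\mathcal U$. Applied to the row space of any matrix $R$, this gives

$$\|R\|_1\le\operatorname{rank}(R)\max_{\boldsymbol c\in[-1,1]^J}\|R\boldsymbol c\|_1. \qquad [4]$$

**(T2) Symmetrization and contraction** (21). Let $\zeta_i$ be independent random signs. For independent processes $Z_i(\boldsymbol c)$,

$$\mathbb E\sup_{\boldsymbol c}\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\le2\,\mathbb E\sup_{\boldsymbol c}\Big|\sum_i\zeta_iZ_i\Big|.$$

Composing each $Z_i$ with a 1-Lipschitz function that vanishes at zero increases the last expectation by a factor of at most 2.

**(T3) VC chaining** (22, Theorem 2.6.7 and Corollary 2.2.8). Suppose a class of $[-1,1]$-valued functions $\phi$ has subgraph VC dimension at most $v$, where $v\ge1$. Then for any points $z_i$ and weights $\beta_i$,

$$\mathbb E\sup_\phi\Big|\sum_i\zeta_i\beta_i\phi(z_i)\Big|\le C\Big(v\sum_i\beta_i^2\Big)^{1/2}.$$

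**(T4) Warren's bound**, in the form given in (23). Any $s\ge J$ real polynomials of degree at most $r$ in $J$ variables take at most $(8ers/J)^J$ sign patterns in $\{-,0,+\}^s$.

### B. Proof of Proposition 1

Apply (T1) to the row space $\mathcal U$ of $H$, and put $\Pi=\sum_av_au_a^\top$. This is a projection onto $\mathcal U$ with $\ell_1$ operator norm at most $k$. We first move each row into $\mathcal U$, and then into the cone $\mathcal K$ generated by the rows of $H$.

**Moving into $\mathcal U$.** Let $R=\Lambda(\mathrm{Id}-\Pi)^\top$, whose rows are $\lambda_i-\Pi\lambda_i$. For $\boldsymbol c\in[-1,1]^J$, the vector $\boldsymbol c'=(\mathrm{Id}-\Pi)^\top\boldsymbol c$ satisfies $H\boldsymbol c'=0$ and $\|\boldsymbol c'\|_\infty\le k+1$. Both $\pm\boldsymbol c'/(k+1)$ are feasible in $V(H)$, so

$$\|R\boldsymbol c\|_1\le2(k+1)V(H).$$

Choose $Q$ of rank at most $k$ with $\|\Lambda-Q\|_1=\Delta$. The matrix $R'=Q(\mathrm{Id}-\Pi)^\top$ has rank at most $k$, and $\|R-R'\|_1\le(k+1)\Delta$. Applying Eq. (4) to $R'$ gives

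$$\|R\|_1\le(k+1)^2\Delta+2k(k+1)V(H).$$

**Moving into $\mathcal K$.** Let $F$ be the matrix with rows $u_a$. For $z\in\mathcal K$ we have $\|\Pi\lambda_i-z\|_1\le\|F(\lambda_i-z)\|_1$. By linear programming duality,

$$\min_{z\in\mathcal K}\|F(\lambda_i-z)\|_1=\max\{\lambda_i\cdot F^\top t:\ \|t\|_\infty\le1,\ HF^\top t\le0\}.$$

The feasible polytope does not depend on $i$. It is defined by at most $3k$ inequalities, so it has at most $8^k$ vertices. For each vertex $t$, the vector $F^\top t/k$ is feasible in $V(H)$.

Bound the maximum by the sum of the positive parts over all vertices, and sum over $i$. The total is at most $k8^kV(H)$. Adding $\|R\|_1$ completes the proof. □

### C. Proof of Proposition 2

Condition on $N$ and $N'$. Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $\bar\Lambda^\top\bar\Lambda$, let $\sigma_l$ be their $l$-th elementary symmetric polynomial, and put $\Sigma_l=\sigma_0+\dots+\sigma_l$.

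Let $\Omega$ be the matrix of entrywise variances of $\bar X$, and put $\tau=\|\Omega\|_F$. Since $(N_i+d_1)(N'_j+d_2)\ge\gamma^2$,

$$\tau^2\le\sum_{i,j}\frac{\Lambda_{ij}^2}{(N_i+d_1)(N'_j+d_2)}=\frac{\sigma_1}{\gamma}. \qquad [5]$$

**Variance.** Let $Z$, $Z'$ and $\mu$ be the vectors of all $l\times l$ minors of $\bar X$, $\bar Y$ and $\bar\Lambda$. By Cauchy–Binet, $\hat\sigma_l=Z\cdot Z'$ and $\sigma_l=\|\mu\|_2^2$. Minors are multilinear in the entries, so $\mathbb EZ=\mu$. Therefore $\mathbb E\hat\sigma_l=\sigma_l$ and

$$\operatorname{Var}\hat\sigma_l\le2\sigma_l\|\operatorname{Cov}Z\|_F+\|\operatorname{Cov}Z\|_F^2. \qquad [6]$$

Let $\xi^{(p)}$ be the vector of $p\times p$ minors of $\bar X-\bar\Lambda$. The expansion of the determinant of a sum gives

$$Z=\mu+\sum_{p=1}^lG_p\xi^{(p)}$$

for deterministic linear maps $G_p$. Each coordinate of $G_p\xi^{(p)}$ is a signed sum of $\binom lp^2$ products of a coordinate of $\xi^{(p)}$ and a minor of $\bar\Lambda$ of size $l-p$. Each such pair occurs in at most one coordinate. By Cauchy–Schwarz, $\|G_p\|_{\rm op}^2\le4^l\sigma_{l-p}$.

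Distinct nonempty minors of $\bar X-\bar\Lambda$ are centered and uncorrelated. The variance of each is the permanent of the corresponding submatrix of $\Omega$. The square of this permanent is at most $p!$ times the permanent of the squared entries. Summing over submatrices gives $\|\operatorname{Cov}\xi^{(p)}\|_F^2\le\tau^{2p}$, and so

$$\|\operatorname{Cov}Z\|_F\le4^l\sum_{p=1}^l\tau^p\sigma_{l-p}. \qquad [7]$$

Put $K=2\cdot10^6k$, and suppose that $\sigma_1\le K\gamma$. Then $\tau^2\le K$. By Eqs. (6) and (7) and Chebyshev's inequality, there is a constant $C'_k$ such that, with probability at least $0.99$,

$$|\hat\sigma_l-\sigma_l|\le\tfrac12\sigma_l+C'_k\Sigma_{l-1}\qquad(1\le l\le k+1). \qquad [8]$$

Since $\hat\sigma_0=\sigma_0=1$, induction on $l$ shows that on this event $\sum_{l\le k}|\hat\sigma_l|$ and $\Sigma_k$ are within a factor $C''_k$ of each other. We set $A_k=C'_kC''_k$.

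**Under the null.** A variable $N\sim\mathrm{Pois}(r)$ satisfies $\mathbb E(N+1)^{-1}\le1/r$. Hence

$$\mathbb E\sigma_1/\gamma\le\sum_{i,j}\frac{\Lambda_{ij}^2}{r_ir'_j}\le k,$$

because the matrix with entries $\Lambda_{ij}/\sqrt{r_ir'_j}$ has rank at most $k$ and operator norm at most 1. Here zero rows and columns are omitted.

As $\hat\sigma_1\ge0$, Markov's inequality shows that each of the events $\hat\sigma_1>100k\gamma$ and $\sigma_1>K\gamma$ has probability at most $0.01$. Since $\sigma_{k+1}=0$, Eq. (8) excludes the second condition in Eq. (2). The rejection probability is at most $0.03$.

**Under the alternative.** Suppose first that $\sigma_1>K\gamma$. Then Eq. (5) and $\gamma\ge1$ give $\tau\le\sigma_1/\sqrt K$. For $l=1$ we have $\|\operatorname{Cov}Z\|_F=\tau$. By Eq. (6), $\hat\sigma_1\ge\sigma_1/2>100k\gamma$ with probability at least $1-12/\sqrt K\ge0.99$.

Now suppose that $\sigma_1\le K\gamma$, and put $\Theta=\sum_{a>k}x_a$. The Eckart–Young theorem and Cauchy–Schwarz give

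$$\Theta\ge\frac{\gamma\Delta^2}{\sum_i(N_i+d_1)\,\sum_j(N'_j+d_2)}.$$

Outside an event of probability $0.02$, the denominator is at most $200^2IJ\gamma^2$. Also $IJ\gamma\le\sqrt{IJ(n+I)(n+J)}$. The hypothesis on $\Delta$ therefore makes $\Theta$ larger than any prescribed constant depending on $k$.

Deleting at most $k$ eigenvalues leaves a sum of at least $\Theta$. Hence $(l+1)\sigma_{l+1}\ge\Theta\sigma_l$ for $l\le k$. When $\Theta\ge2(k+1)$, it follows that

$$\Sigma_k\le2\sigma_k\le\frac{2(k+1)}{\Theta}\,\sigma_{k+1}.$$

For $\Theta$ large enough, Eq. (8) forces the second condition in Eq. (2). In total, the test rejects with probability at least $0.97$. □

### D. Proof of Proposition 3

Condition on $N$. Call row $i$ *good* if $r_i\le4(N_i+h)=4w_i^2/h$, and put $\xi_i=X_i-\lambda_i$.

**A single good row.** Drop the index $i$, fix $\boldsymbol c$, and write $y=\lambda\cdot\boldsymbol c$. Since $w\ge h$, Bernstein's inequality gives, for $u\ge w$,

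$$\mathbb P(|\xi\cdot\boldsymbol c|>u)\le2\exp\left(-\frac{u^2}{2r+2u/3}\right)\le2\exp\left(-\frac{uh}{9w}\right).$$

In particular,

$$\mathbb P(|\xi\cdot\boldsymbol c|>w)\le2e^{-22m},\qquad \mathbb E(|\xi\cdot\boldsymbol c|-w)_+\le w/m^2. \qquad [9]$$

The polynomial $q$ is nonnegative everywhere and is at most $3w/m^2$ on $[-6w,0]$. The polynomial $T_m(1+z)=1+m^2z+\cdots$ has nonnegative coefficients. Hence so does $q$, and $q(y)\ge2y$ for $y\ge0$.

We have $\sum_lU_lz^l/l!=\prod_j(1+zc_j)^{Y_j}$, which has mean $e^{zy}$. The product of its values at $z$ and $z'$ has mean $e^{(z+z')y+zz'v}$, where $v=\sum_j\lambda_jc_j^2\le r$. Comparing coefficients gives $\mathbb EU_l=y^l$ and

$$\mathbb EU_l^2=\sum_{a=0}^l\binom la^2a!\,v^ay^{2(l-a)}\le(y^2+lr)^l.$$

Suppose that $|y|\le6w$. For $l\le2m$, the last expression is at most $(7w)^{2l}$. By Minkowski's inequality,

$$(\mathbb E\hat q^2)^{1/2}\le q(7w)\le3\cdot49^m\,w/m^2.$$

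Clipping therefore changes the mean of $\hat q$ by at most $\mathbb E\hat q^2/(e^{10m}w)\le w/m^2$. The event $|X\cdot\boldsymbol c|\le5w$ is independent of $\hat q$, and it has probability at least $1/2$ when $|y|\le4w$.

If instead $|y|>6w$, Eq. (9) gives $|\mathbb E\psi|\le2e^{-12m}w\le w/m^2$. Combining these cases,

$$\begin{aligned}
\mathbb E\psi&\le4w/m^2&&\text{if }y\le0,\\
\mathbb E\psi&\ge y\,\mathbb 1\{0<y\le4w\}-w/m^2&&\text{for all }y.
\end{aligned} \qquad [10]$$

Write $\omega=(|\xi\cdot\boldsymbol c|-w)_+$. The other term of $\Psi$ satisfies, deterministically,

$$\begin{aligned}
(X\cdot\boldsymbol c-w)_+&\le\omega&&\text{if }y\le0,\\
(X\cdot\boldsymbol c-w)_+&\ge\tfrac y2\,\mathbb 1\{y>4w\}-\omega&&\text{for all }y.
\end{aligned} \qquad [11]$$

**Uniformity in $\boldsymbol c$.** Define

$$\begin{aligned}
R_0&=\sum_iw_i/m^2, & R_1&=\sup_{\boldsymbol c}\sum_{i\text{ good}}(|\xi_i\cdot\boldsymbol c|-w_i)_+,\\
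R_2&=\sup_{\boldsymbol c}\Big|\sum_{i\text{ good}}(\psi_i-\mathbb E\psi_i)\Big|, & R_3&=\sum_{i\text{ not good}}\big(e^{10m}w_i+\|X_i\|_1+r_i\big).
\end{aligned}$$

By Eqs. (10) and (11), statements (a) and (b) hold for all $\boldsymbol c$ with $4(R_0+R_1+R_2+R_3)$ in place of $C_0D$. By Markov's inequality, it suffices to show that each $R_a$ has unconditional mean at most $CD$.

For $R_0$, Cauchy–Schwarz and $m\asymp L$ give

$$\mathbb ER_0\le\sqrt{Ih(n+Ih)}/m^2\le CD.$$

For $R_1$, Eq. (9) and (T2) give

$$\mathbb ER_1\le\mathbb ER_0+4\,\mathbb E\Big\|\sum_{i\text{ good}}\zeta_i\xi_i\Big\|_1\le\mathbb ER_0+4\sqrt{Jn}\le CD.$$

The last step uses $J=Ie^{1-L}$.

For $R_2$, fix the data in a row and a threshold $t$. Whether $\psi_i(\boldsymbol c)>t$ is determined by the signs of $X_i\cdot\boldsymbol c\pm5w_i$ and $\hat q_i(\boldsymbol c)-t$. These are three polynomials in $\boldsymbol c$ of degree at most $2m$. By (T4), shattering $p\ge J$ points requires $2^p\le(48emp/J)^J$, so the subgraph dimension is at most $CJm$. Applying (T2) and (T3) with $\beta_i=e^{10m}w_i$,

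$$\mathbb ER_2\le Ce^{10m}\sqrt{Jmh(n+Ih)}\le CD.$$

The last step uses $e^{10m}\le e^{10+L/4}$ and $\sqrt J=\sqrt I\,e^{(1-L)/2}$.

For $R_3$, a row that is not good has $r_i>800m$, $w_i\le r_i$ and $N_i<r_i/4$. The last event has probability at most $e^{-r_i/4}$. Hence

$$\mathbb ER_3\le3Ie^{10m}\sup_{r\ge800m}re^{-r/4}\le I/m\le CD.\qquad\square$$

### E. Proof of Theorem 1

Under the null, $\Lambda=WH$ has rank at most $k$, and $H\boldsymbol c\le0$ implies $\Lambda\boldsymbol c\le0$. Propositions 2 and 3(a) bound the rejection probability by $0.04$.

Now let $P$ be $\varepsilon$-far. Note that

$$\big(IJ(n+I)(n+J)\big)^{1/4}\le(J/I)^{1/4}\sqrt{I(n+I)}\le CD.$$

Thus either the minor test rejects with probability at least $0.97$, or $\Delta\le C_kD$.

In the second case, suppose that the event of Proposition 3 holds and that $S_k\le C_0D$. Then some $H$ has inner supremum at most $2C_0D$ in Eq. (3). Part (b) gives $V(H)\le5C_0D$, and Proposition 1 gives a nonnegative $W$ with $\|\Lambda-WH\|_1\le C_kD$.

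Rescaling $WH$ to have total mass $n$ at most doubles this distance. Hence

$$\varepsilon\le\frac{C_kD}{n}\le C_k\left(\sqrt{\frac{I}{nL^3}}+\frac{I}{nL}\right).$$

This is false when the constant in the theorem is large enough, so the test rejects on the event of Proposition 3. Running out of observations costs at most $1/(4n)\le0.01$ in power. □

### F. Proof of Theorem 2

The proof has three steps. We show that $k$ anchor rows pin down the classes, construct two priors with matching moments, and use them to hide violations in the remaining rows.

**Anchors.** Form $B$ blocks of four columns, together with $k-3B$ single columns. This uses $k+B\le J$ columns, and the others will be zero.

Let $\Gamma$ be the $k\times J$ matrix with the following rows $g_1,\dots,g_k$: for each block, the three vectors of Eq. (1), and for each single column, its indicator. Numbering the coordinates within each block from 1 to 4, define

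$$\nu(z)=\sum_{\text{blocks}}(z_1-z_3)_+ .$$

This function is subadditive, positively homogeneous, and 1-Lipschitz in $\ell_1$.

**Lemma 1.** *Let $\Lambda\ge0$ have $s\Gamma$ as its first $k$ rows, and let all its column sums be at most $3s$. Then every $Q$ of nonnegative rank at most $k$ satisfies*

$$\|\Lambda-Q\|_1\ge\kappa\min\Big(s,\ \sum_i\nu(\lambda_i)\Big).$$

*Proof.* Write $\|\Lambda-Q\|_1=\delta s$. We may assume that $\delta\le1/8$. Write $Q=WH$ with $W\ge0$, where the rows $h_1,\dots,h_k$ of $H$ are probability vectors. Let $W_0$ consist of the first $k$ rows of $W/s$. Then

$$W_0H=\Gamma+E,\qquad\|E\|_1\le\delta.$$

Define a $J\times k$ matrix $\Phi$ whose columns are the functionals $z_1$, $z_4$ and $z_3-z_1$ on each block, and the coordinate of each single column. Then $\Gamma\Phi=\mathrm{Id}$, and all rows and columns of $\Phi$ have $\ell_1$ norm at most 2. Since $\|E\Phi\|_1\le2\delta$, the matrix $W_0$ is invertible, with inverse

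$$T=H\Phi(\mathrm{Id}+E\Phi)^{-1}.$$

The rows of $T$ have $\ell_1$ norm at most 4. As $TW_0=\mathrm{Id}$, each $b$ has an index $a(b)$ with $(W_0)_{a(b),b}\ge1/4$. By nonnegativity,

$$h_b\le4\big(g_{a(b)}+E_{a(b)}\big). \qquad [12]$$

Each row of $W_0$ sums to at most 3, so the map $b\mapsto a(b)$ is at most 12-to-one. By Eq. (12), the column sums of $H$ are at most 144. The columns of $T$ therefore have $\ell_1$ norm at most $C$, which gives

$$\|H-T\Gamma\|_1=\|TE\|_1\le C\delta.$$

On each block, a nonnegative vector satisfies

$$(z_1-z_3)_+\le\min(z_1,z_4)+|z_1+z_2-z_3-z_4|.$$

Apply this to every $h_b$, and sum over the blocks and over $b$. Each $g_a$ vanishes at coordinate 1 or 4 of every block, so by Eq. (12) the first terms total at most $48\delta$. The second terms vanish on the rows of $T\Gamma$, so they total at most $C\delta$. Hence $\sum_b\nu(h_b)\le C\delta$.

By Eq. (12), $h_b$ puts mass at least $1/2$ on the support of $g_{a(b)}$, which has at most two columns. The column sums of $Q$ are at most $4s$, so $\sum_iW_{ib}\le16s$. Therefore

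$$\sum_i\nu(\lambda_i)\le\delta s+\sum_b\nu(h_b)\sum_iW_{ib}\le C\delta s.\qquad\square$$

**Priors.** In the rest of this subsection $m$ is a new parameter, unrelated to that of Section 2.

**Lemma 2.** *Let $m\ge2$ and $\theta=1/(4m^2)$. There are probability measures $\pi_0$ on $[\theta,1]$ and $\pi_1$ on $[0,1]$ whose first $m$ moments agree, whose common mean is at most $24\theta$, and with $\pi_1(\{0\})\ge1/24$.*

*Proof.* Let $p$ be a polynomial of degree at most $m$ with $|p(x)|\le x$ on $[\theta,1]$. We claim that $|p(0)|\le24\theta$.

Write $p(x)=\ell(x)+(x-\theta)(x-2\theta)g(x)$, where $\ell$ is the linear interpolant of $p$ at $\theta$ and $2\theta$. Then $|\ell(x)|\le\theta+3|x-\theta|$, and so $|g(x)|\le11/x$ on $[4\theta,1]$.

The polynomial $j\mapsto g(j^2/m^2)$ has degree less than $2m$, so its difference of order $2m$ vanishes:

$$\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}g(j^2/m^2)=0.$$

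The central binomial coefficient is the largest. Thus $|g(0)|\le22m^2\sum_{j\ge1}j^{-2}\le10/\theta$, and $|p(0)|\le4\theta+2\theta^2|g(0)|\le24\theta$, as claimed.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $[\theta,1]$ with $\int x\,d|\rho|\le24\theta$ and $\int p\,d\rho=p(0)$ for all $p$ of degree at most $m$. The measures $\rho^+$ and $\delta_0+\rho^-$ have the same total mass, which lies in $[1,24]$. Normalizing them gives $\pi_0$ and $\pi_1$. □

**Construction.** Put $I'=I-k$, and note that $B\le I'$. Let $m=\lceil\log_2(1000I'^2)\rceil$ and $\varepsilon'=C_1k\varepsilon/B$, where the absolute constant $C_1$ is chosen below. Taking $\kappa$ small ensures that $\varepsilon'\le1$. Set

$$d=\max\left(\frac1{96m\varepsilon'},\ \frac1{96^2m^3\varepsilon'^2}\right),\qquad t=\frac{\max(m,\sqrt{dm})}{24}.$$

These choices give

$$t\theta=\varepsilon'd,\qquad \frac{2t^2}{d+t}\le\frac m{12}. \qquad [13]$$

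The first $k$ rows of $\Lambda$ are $s\Gamma$, where $s=C_2I'd$. For each of the other $I'$ rows and each block, draw $x$ independently, from $\pi_0$ under the null prior and from $\pi_1$ under the alternative prior. Fill that block with

$$(d+t\theta,\ \ d+tx,\ \ d+tx,\ \ d+t\theta).$$

All remaining entries are zero. Put $P=\Lambda/\|\Lambda\|_1$. Under both priors, the row space of $P$ is that of $\Gamma$. Under the null prior $x\ge\theta$, so every row is a nonnegative combination of the $g_a$ and $P\in\mathcal M_k$.

**The alternative is far.** The $I'$ values of $x$ in one block satisfy $\mathbb Ee^{\sum x}\le e^{48I'\theta}$. With probability at least $0.999$, every block therefore has

$$\sum x\le48I'\theta+\log(1000B)\le CI'\theta,$$

where we used $\log(1000B)\le m$ and $m^3\le CI'$. Since $t\theta\le d$, a large absolute $C_2$ makes every column sum at most $3s$ on this event. Then $\|\Lambda\|_1\le4ks$.

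The fraction of the $BI'$ draws that equal zero has mean at least $1/24$. It is thus at least $1/48$ with probability at least $1/48$. When this happens,

$$\sum_i\nu(\lambda_i)\ge\frac{BI't\theta}{48}=\frac{C_1}{48C_2}\,k\varepsilon s.$$

Choose $C_1$ large, and then $\kappa$ small. On the two events together, Lemma 1 shows that $\Lambda$ is at distance at least $4k\varepsilon s$ from every matrix of nonnegative rank at most $k$. Hence $P$ is $\varepsilon$-far with probability at least $0.019$.

**The priors are indistinguishable.** Observe a Poisson table with mean $\Lambda$. In one block of one row, the sum of the two middle counts is sufficient for $x$, and it has law $\mathrm{Pois}(2d+2tx)$.

Let $\mathcal L_x$ be its likelihood ratio with respect to $\mathrm{Pois}(2d+2t)$, and put $\alpha=2t^2/(d+t)$. Under this reference law,

$$\mathbb E\,\mathcal L_x\mathcal L_{x'}=e^{\alpha(1-x)(1-x')}.$$

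By Lemma 2 and Eq. (13),

$$\mathbb E\Big(\int\mathcal L_x\,d(\pi_0-\pi_1)\Big)^2=\sum_{l>m}\frac{\alpha^l}{l!}\Big(\int(1-x)^l\,d(\pi_0-\pi_1)\Big)^2\le\sum_{l>m}(e/12)^l\le4^{-m}.$$

The $BI'$ row–block pairs are independent. The total variation distance between the two laws of the whole table is therefore at most $BI'2^{-m}\le0.001$.

**Conclusion.** A majority vote turns a test satisfying Definition 2 into one that uses $M'\le CM_k$ observations and has both errors at most $0.001$.

Suppose that $M'\le ks/2$. We always have $\|\Lambda\|_1\ge ks$, and $ks\ge400$ when $\kappa$ is small. The Poisson table thus contains at least $M'$ observations with probability at least $0.99$. Run the test on $M'$ of them, chosen at random, and accept if there are too few.

This procedure rejects with probability at most $0.001$ under the null prior and at least $0.018$ under the alternative prior, which contradicts the total variation bound. Hence

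$$M_k\ge\kappa kI'd\ge\kappa\left(\frac{BI'}{m\varepsilon}+\frac{B^2I'}{km^3\varepsilon^2}\right).$$

The theorem follows from $B\le k$ and $m\le C\log I$. □

### G. Proof of Proposition 4

**(a)** We first show that a real matrix $Q$ of rank at most two with $\|P-Q\|_1\le\delta\le1/4$ places $P$ within $10\sqrt\delta$ of $\mathcal M_2$.

Divide column $j$ of each matrix by the mass of column $j$ of $P$, obtaining vectors $p_j$ and $q_j$. Columns of zero mass are ignored. Keep the columns with $\|p_j-q_j\|_1\le\sqrt\delta$. The others have total mass at most $\sqrt\delta$.

Rescale each kept $q_j$ to have coordinate sum one. It is then within $4\sqrt\delta$ of $p_j$, and all the rescaled vectors lie on a line. Let $j_1$ and $j_2$ index the two extreme ones. Every kept $p_j$ is within $8\sqrt\delta$ of the segment joining $p_{j_1}$ and $p_{j_2}$. Moving all columns to this segment gives an element of $\mathcal M_2$, at a cost of at most $10\sqrt\delta$.

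An $\varepsilon$-far $P$ therefore has $\Delta\ge n\varepsilon^2/100$. At the stated sample size $n\ge J$, and Proposition 2 shows that the minor test succeeds.

**(b)** Let $P_0$ be uniform, and put $\alpha=4(k+2)\varepsilon$. Pair up the cells, leaving out one if $IJ$ is odd. Let $G$ have entries $\pm\alpha/(IJ)$, with opposite signs within each pair and independent random signs across pairs. Put $P=P_0+G$.

Paninski (24) showed that if $M\le\kappa\sqrt{IJ}/\alpha^2$, the law of $M$ draws from this random $P$ is within total variation distance $0.1$ of their law under $P_0$.

By Hoeffding's inequality and a union bound over the $2^{I+J}$ pairs of sign vectors, $\max_{\boldsymbol c}\|G\boldsymbol c\|_1\le C\alpha/\sqrt J$ with probability at least $0.99$. Let $Q\in\mathcal M_k$ and $\delta=\|P-Q\|_1$. On this event, Eq. (4) gives

$$\tfrac34\alpha-\delta\le\|Q-P_0\|_1\le(k+1)\big(C\alpha/\sqrt J+\delta\big).$$

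For $J\ge Ck^2$ this forces $\delta\ge\alpha/(4(k+2))=\varepsilon$. So $P$ is $\varepsilon$-far with probability at least $0.99$, and no test with $M\le\kappa\sqrt{IJ}/\alpha^2$ satisfies Definition 2. □
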